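# Cutting Planes for Combs with Few Non-Simple Teeth: Polynomial-Time and Fixed-Parameter Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tooth of a comb inequality for the symmetric traveling salesman problem is *simple* if it has only one vertex inside the handle or only one outside. In 2006, Fleischer, Letchford and Lodi separated in polynomial time a superclass of the combs whose teeth are all simple. For combs with $t$ arbitrary teeth on $n$ vertices, an algorithm of Carr solves $O(n^{2t})$ maximum flow problems. We give a deterministic algorithm which, for any rational point, either finds a violated valid inequality (not necessarily a comb) or certifies that no comb with at most $t$ teeth, at most $k$ of them non-simple, is violated. It runs in time $\min\{n,\,22\,t\log n\}^k$ times a fixed polynomial in the input size. It is therefore polynomial for fixed $k$, fixed-parameter tractable in the number of teeth, and polynomial for all combs with $O(\log n/\log\log n)$ teeth. For each fixed $k$, we also separate exactly, in polynomial time, a class containing all combs with at most $k$ non-simple teeth. Both algorithms use the ellipsoid method.

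*Key words:* traveling salesman problem; comb inequalities; separation; fixed-parameter tractability

## 1. Introduction.

In the *symmetric traveling salesman problem* (STSP), one is given costs on the edges of a complete graph $G=(V,E)$ and seeks a cheapest Hamiltonian cycle, or *tour*. Throughout, $n=|V|\ge 6$ and logarithms are to base two.

For $S\subseteq V$, we write $E(S)$ for the edges inside $S$ and $\delta(S)$ for the edges leaving it. The edges between disjoint sets $A$ and $B$ form $E(A:B)$, and $x(E')$ is the sum of a vector $x$ over an edge set $E'$. As in Dantzig et al. [11], tours are the integer solutions of

$$x(\delta(\{v\}))=2\qquad (v\in V),\tag{1}$$

$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$x\ge 0.\tag{3}$$

These constraints define the *subtour elimination polytope* $\mathrm{SEP}(n)$. The convex hull of the tours is $\mathrm{STSP}(n)$, and an inequality is *valid* if it holds on $\mathrm{STSP}(n)$.

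A *comb* consists of a *handle* $H\subset V$ and an odd number $s\ge3$ of pairwise disjoint *teeth* $T_1,\dots,T_s\subset V$, such that all the sets $A_j:=T_j\cap H$ and $B_j:=T_j\setminus H$ are nonempty. Grötschel and Padberg [16] proved that the *comb inequality*

$$x(E(H))+\sum_{j=1}^s x(E(T_j))\le |H|+\sum_{j=1}^s|T_j|-\frac{3s+1}{2}\tag{4}$$

defines a facet of $\mathrm{STSP}(n)$. We grade these inequalities by two parameters.

**Definition 1.1.** A tooth $T_j$ is *simple* if $|A_j|=1$ or $|B_j|=1$. A comb is *simple* if all its teeth are. We denote by $\mathcal C(k,t)$ the class of combs, and of comb inequalities, with at most $t$ teeth, at most $k$ of which are non-simple.

A *separation algorithm* for a class of inequalities decides whether a given point $x^*$ violates a member of the class, and if so returns one. The *support graph* of $x^*$ consists of the edges on which $x^*$ is positive. Separation for combs has developed as follows.

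- Padberg and Rao [22] handled the 2-matching inequalities, whose teeth are single edges, by computing a minimum odd cut.
- Carr [8] separated combs with $t$ teeth using $O(n^{2t})$ maximum flows. He later treated classes obtained by node lifting from a bounded number of vertices [9].
- For planar support graphs, Fleischer and Tardos [14] found maximally violated combs in polynomial time, and Letchford [20] separated a superclass of all combs, the *domino parity* (DP) inequalities.
- For arbitrary support graphs, polynomial algorithms for superclasses were given by Caprara et al. [7] when the violation is the largest possible, and by Caprara and Letchford [6] when the handle is prescribed.
- Fleischer, Letchford and Lodi [15] separated in polynomial time, over $\mathrm{SEP}(n)$, the *simple DP inequalities*, which include $\mathcal C(0,n)$. They also exhibited points that satisfy all of these and still violate combs.
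- Finet and Drouin-Touchette [13] recently proved that separating the comb inequalities themselves is NP-hard, even if every tooth has two or four vertices. As they point out, this does not decide the question for algorithms that may return other inequalities.

The results closest to ours are [8] and [15]. The first is polynomial only for a bounded number of teeth, and the second covers combs only when all teeth are simple. Our main theorem goes beyond both limits.

**Theorem 1.1.** *There is a deterministic algorithm which, given a rational $x^*\in\mathbb R^E$ and integers $k\ge0$ and $t\ge3$, either returns a valid inequality violated by $x^*$, or correctly asserts that $x^*$ lies in $\mathrm{SEP}(n)$ and satisfies every inequality in $\mathcal C(k,t)$. Its running time is at most*

$$\min\{n,\ 22\,t\log n\}^{k}$$

*times a polynomial in the input size. The polynomial does not depend on $k$ or $t$.*

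We say that such an algorithm *covers* the class $\mathcal C(k,t)$.

**Corollary 1.1.** *Up to a fixed polynomial factor in the input size, one can cover:*

(a) *all combs with at most $k$ non-simple teeth, and any number of simple teeth, in time $n^k$;*

(b) *all combs with at most $t$ teeth in time $t^{O(t)}$.*

*Moreover, $\mathcal C(k,t)$ can be covered in polynomial time if $k=O(\log n/\log\log n)$ and $t=(\log n)^{O(1)}$. This includes all combs with $O(\log n/\log\log n)$ teeth.*

No assumption is made on the support graph, the sizes of the teeth or the amount of violation. To our knowledge, (b) is the first bound at this generality in which the exponent of $n$ does not grow with $t$.

Covering a class is enough to obtain its linear programming bound (see §6). However, we do not claim that the algorithm of Theorem 1.1 separates exactly some class fixed in advance. For fixed $k$ we obtain this stronger property too, with a larger exponent.

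**Theorem 1.2.** *For every fixed $k$, there is a polynomial-time separation algorithm for a class of valid inequalities that contains the simple DP inequalities and all comb inequalities with at most $k$ non-simple teeth.*

The case $k=0$ is Theorem 1.1 of [15].

Section 2 rewrites comb inequalities in terms of slacks and states the tools we borrow. Section 3 shows that the teeth of a violated comb are subtrees of one of polynomially many spanning trees. Section 4 proves Theorem 1.2, with running time $n^{O(k)}$ up to a polynomial factor. Section 5 introduces a new relaxation and proves Theorem 1.1. We close in §6 with open questions and a consequence for lower bounds.

*Note.* The inequalities returned need not be combs. Both algorithms rely on the ellipsoid method, and for $k=0$ we claim no gain in speed over [15].

## 2. Comb inequalities as sums of slacks.

For $x\in\mathbb R^E$ and nonempty $S\subsetneq V$, let $\sigma_x(S):=|S|-1-x(E(S))$ be the slack in (2). If $x$ satisfies (1), then $x(\delta(S))=2+2\sigma_x(S)$. With a given comb we associate the affine function

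$$\Phi(x):=x(\delta(H))+2\sum_{j=1}^s\sigma_x(T_j)-s\tag{5}$$

and the edge set $F:=\delta(H)\setminus\bigcup_jE(A_j:B_j)$.

The following identity is known; see Letchford [20], and [13, §3.1]. We include the proof because we shall apply (6) to vectors that violate the degree equations.

**Proposition 2.1.** *Every $x\in\mathbb R^E$ satisfies*

$$\Phi(x)=x(F)+\sum_{j=1}^s\bigl(\sigma_x(A_j)+\sigma_x(B_j)+\sigma_x(T_j)\bigr).\tag{6}$$

*Under (1), the comb inequality is equivalent to $\Phi(x)\ge1$, and also to*

$$x(\delta(H))+\sum_{j=1}^s x(\delta(T_j))\ge 3s+1.\tag{7}$$

*Proof.* The sets $E(A_j)$, $E(B_j)$ and $E(A_j:B_j)$ partition $E(T_j)$. Hence

$$x(E(A_j:B_j))=1+\sigma_x(A_j)+\sigma_x(B_j)-\sigma_x(T_j).$$

Substituting $x(\delta(H))=x(F)+\sum_j x(E(A_j:B_j))$ into (5) gives (6). Under (1), we have $x(E(H))=|H|-x(\delta(H))/2$, which turns (4) into $\Phi(x)\ge1$. Replacing $2\sigma_x(T_j)$ by $x(\delta(T_j))-2$ then gives (7). □

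We use three algorithmic results. The *simple DP inequalities* are the Chvátal–Gomory cuts, with multipliers in $\{0,\frac12\}$, derived from (1) and the inequalities

$$2x(E(S))+x(E(\{v\}:S))\le2|S|-1\qquad(v\notin S,\ 1\le|S|\le n-2).$$

Each has encoding length polynomial in $n$, since only $O(n2^n)$ inequalities with small coefficients are combined.

**Theorem 2.1** (Fleischer, Letchford and Lodi [15, Proposition 2.4 and Theorem 5.3]). *The simple DP inequalities include all simple comb inequalities, and they can be separated in polynomial time for points of $\mathrm{SEP}(n)$.*

**Theorem 2.2** (Padberg and Rao [22]). *Given a graph with nonnegative rational capacities and a nonempty vertex set $O$ of even size, one can find in polynomial time a cut $\delta(U)$ of least capacity subject to $|U\cap O|$ being odd.*

All our polytopes lie in spaces of dimension polynomial in $n$. Such a polytope is *well described* if it is defined by inequalities whose individual encoding lengths are bounded by a known polynomial in $n$. It is equivalent to require such a bound for its vertices [17, §6.2].

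**Theorem 2.3** (Grötschel, Lovász and Schrijver [17, §§6.4–6.5]). *For well-described polytopes, separation is solvable in polynomial time if and only if linear optimization is. In that case, any rational point of the polytope can be written as a convex combination of vertices in polynomial time.*

## 3. The structure of candidate teeth.

Fix a rational $x^*\in\mathrm{SEP}(n)$. Call a nonempty set $S\subsetneq V$ a *candidate* if $x^*(\delta(S))<4$. As in [15], we start from the fact that there are few near-minimum cuts.

**Lemma 3.1.** *There are $O(n^4)$ candidates, and they can be listed in polynomial time. If $x^*$ violates a comb, then all its sets $A_j$, $B_j$ and $T_j$ are candidates.*

*Proof.* The minimum cut value is two. There are $O(n^4)$ cuts of less than twice the minimum value, and the algorithm of Nagamochi et al. [21] lists them in polynomial time. For a violated comb, the terms of (6) are nonnegative and sum to less than one. So each of the slacks is less than one, and each of the corresponding cuts has value less than four. □

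We next look for one object that describes all the teeth together. Spanning trees are identified with their edge sets.

**Definition 3.1.** A spanning tree $\mathcal T$ of $G$ *follows* a comb if $\mathcal T\cap F=\emptyset$ and each of the sets $A_j$, $B_j$ and $T_j$ induces a subtree of $\mathcal T$.

Such a tree has exactly one edge $e_j$ between $A_j$ and $B_j$, and

$$\mathcal T\cap\delta(H)=\{e_1,\dots,e_s\}.$$

We call $e_1,\dots,e_s$ the *crossing edges*.

The next lemma uses the connection between $\mathrm{SEP}(n)$ and spanning trees found by Held and Karp [18]. Locating a cut through a tree that crosses it in few edges is an idea familiar from Karger [19].

**Lemma 3.2.** *One can compute in polynomial time a list of pairs $(R,\mathcal T)$, each consisting of a candidate and a spanning tree, with the following property. For every comb violated by $x^*$, there is a pair in the list such that $R$ is a tooth of the comb and $\mathcal T$ follows the comb.*

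*Proof.* For each candidate $R$, obtain $x'$ from $x^*$ by multiplying the entries on $\delta(R)$ by $1-1/x^*(\delta(R))$. Then $0\le x'\le x^*$, so $x'$ satisfies (2) and (3). Also $x'(E)=n-1$. By Edmonds [12], these conditions say that $x'$ lies in the spanning tree polytope. Using Theorem 2.3, write $x'$ as a convex combination of spanning trees, and list $R$ together with each of them.

Now take a violated comb and let $R=T_1$, which is a candidate by Lemma 3.1. Since the teeth are disjoint, $\delta(R)$ meets none of the sets $E(T_j)$. Hence (5) gives $\Phi(x')\le\Phi(x^*)<1$.

As $\Phi$ is affine, the incidence vector $\chi$ of one of the trees $\mathcal T$ satisfies $\Phi(\chi)<1$. For any $S$, the number $\sigma_\chi(S)+1$ counts the components of the forest that $\mathcal T$ induces on $S$. So every term of (6) at $\chi$ is a nonnegative integer, and all of them must vanish. This means that $\mathcal T$ follows the comb. □

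**Example.** Take twelve vertices $a_j,a'_j,b_j,b'_j$, with $j$ read modulo 3. Let $x^*$ equal $1$ on the edges $a_ja'_j$ and $b_jb'_j$, equal $\frac12$ on $a_jb_j$, $a'_jb'_j$, $a'_ja_{j+1}$ and $b'_jb_{j+1}$, and equal zero elsewhere. This point lies in $\mathrm{SEP}(12)$.

Let $H$ consist of the six vertices $a_j,a'_j$, and let $T_j=\{a_j,a'_j,b_j,b'_j\}$. No tooth is simple, and $\Phi(x^*)=0$. The three paths $a'_ja_jb_jb'_j$, together with the edges $a'_1a_2$ and $a'_2a_3$, form a tree that follows this comb. Its crossing edges are $e_j=a_jb_j$.

## 4. Separation.

A tooth becomes simple when $A_j$ is shrunk to one vertex. Shrinking is a standard device in comb separation (Padberg and Rinaldi [23]), but it preserves the degree equations only if $x(\delta(A_j))=2$. We deal with this by a disjunction in the sense of Balas [3]. Disjunctions on the value of a cut were also used by Caprara and Letchford [6].

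Call a family $\mathcal R=\{R_1,\dots,R_q\}$ of disjoint nonempty vertex sets *admissible* if $0\le q\le k$ and shrinking each $R_i$ to a vertex leaves $n'\ge6$ vertices. Let $x/\mathcal R$ be the shrunk vector, in which loops are dropped and the values of parallel edges are added. If $x\in\mathrm{SEP}(n)$ and $x(\delta(R_i))=2$ for all $i$, then $x/\mathcal R$ has all degrees equal to two and all cuts at least two. Thus $x/\mathcal R\in\mathrm{SEP}(n')$. Define

$$
\begin{aligned}
D_0&:=\{x\in\mathrm{SEP}(n): x(\delta(R_i))=2\text{ for all }i,\ \ x/\mathcal R\text{ satisfies all simple DP inequalities}\},\\
D_i&:=\{x\in\mathrm{SEP}(n): x(\delta(R_i))\ge4\}\qquad(i=1,\dots,q),\\
D(\mathcal R)&:=\operatorname{conv}(D_0\cup D_1\cup\dots\cup D_q).
\end{aligned}
$$

**Lemma 4.1.** *The polytope $D(\mathcal R)$ contains $\mathrm{STSP}(n)$, and its separation problem can be solved in polynomial time.*

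*Proof.* A tour meets each $\delta(R_i)$ in a positive even number of edges. If this number is at least four for some $i$, the tour lies in $D_i$. Otherwise it shrinks to a tour and lies in $D_0$.

Each $D_i$ is well described and can be separated in polynomial time. For $D_0$, first check the constraints of $\mathrm{SEP}(n)$ and the $q$ equations, and then apply Theorem 2.1 to the shrunk point. By Theorem 2.3, we can optimize over every $D_i$, and hence over $D(\mathcal R)$. Every vertex of $D(\mathcal R)$ is a vertex of some $D_i$, so $D(\mathcal R)$ is well described. A second application of Theorem 2.3 gives separation. □

**Lemma 4.2.** *Suppose that the non-simple teeth of a comb are $T_1,\dots,T_q$, where $q\le k$. Then $\mathcal R=\{A_1,\dots,A_q\}$ is admissible, and the comb inequality holds on $D(\mathcal R)$.*

*Proof.* Every tooth keeps at least two vertices after shrinking, so $n'\ge6$. On $D_i$ with $i\ge1$, we have $\sigma_x(A_i)\ge1$, and (6) gives $\Phi(x)\ge1$. For $x\in D_0$, shrinking changes none of the cut values in (7), and it makes the comb simple. So (7) holds by Theorem 2.1. □

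*Proof of Theorem 1.2.* Take the class of all inequalities that hold on $D(\mathcal R)$ for at least one admissible $\mathcal R$. Its members are valid by Lemma 4.1. It contains the required combs by Lemma 4.2. The choice $\mathcal R=\emptyset$ shows that it contains the simple DP inequalities and the constraints (1)–(3).

Given $x^*$, first test (1)–(3), using a minimum cut computation. Suppose that they hold. If some member $R_i$ of $\mathcal R$ is not a candidate, then $x^*\in D_i\subseteq D(\mathcal R)$. It therefore suffices to apply Lemma 4.1 to the admissible families of candidates. By Lemma 3.1, there are $n^{O(k)}$ of these. □

## 5. Improving the running time.

The algorithm of §4 guesses one side of every non-simple tooth. We now let a linear program account for the exact extent of the teeth, so that only rough information has to be guessed. This section uses neither §4 nor Theorem 2.1. We may assume that $k\le t\le n$, and we put $\mu:=\min\{n,22\,t\log n\}$.

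Fix a spanning tree $\mathcal T$. For $g\in E$, let $P_g$ be the edge set of the path in $\mathcal T$ between the ends of $g$.

**Definition 5.1.** A *link* is a pair $(g,e)$ with $g\in E$ and $e\in P_g$. Deleting $e$ from $P_g$ leaves two paths, possibly empty, which we call the *arms* of the link.

**Definition 5.2.** Suppose that $\mathcal T$ follows a comb. A set $Z$ of links *fits* the comb if:

(Z1) $(g,e_j)\in Z$ for every $j$ and every $g\in E(A_j:B_j)$;

(Z2) whenever $(g,e)\in Z$ and $e$ lies in none of the sets $E(T_j)$, at least one arm of $(g,e)$ contains no crossing edge.

The algorithm rests on two theorems, which are proved in §§5.1 and 5.2.

**Theorem 5.1.** *For every nonempty $R\subsetneq V$, spanning tree $\mathcal T$ and set $Z$ of links, there is a polytope $Q(R,\mathcal T,Z)\subseteq\mathbb R^E$ with the following properties.*

(a) *It contains $\mathrm{STSP}(n)$.*

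(b) *Given $R$, $\mathcal T$ and $Z$, its separation problem can be solved in polynomial time.*

(c) *If $R$ is a tooth of a comb, $\mathcal T$ follows the comb and $Z$ fits it, then $\Phi(x)\ge1$ for all $x\in Q(R,\mathcal T,Z)$.*

**Theorem 5.2.** *Given $\mathcal T$, $k$ and $t$, one can list in time $\mu^kn^{O(1)}$ a family $\mathcal Z(\mathcal T)$ of sets of links such that, whenever $\mathcal T$ follows a comb in $\mathcal C(k,t)$, some member of $\mathcal Z(\mathcal T)$ fits that comb.*

Figure 1 combines them.

```
CoverCombs(x*, k, t)
1  If x* violates one of (1)-(3), return that constraint.
2  Compute the list of pairs (R, T) of Lemma 3.2.
3  For each pair (R, T) in the list:
4      For each set Z that Theorem 5.2 lists for T:
5          If x* is not in Q(R, T, Z), return a separating inequality.
6  Assert that x* is in SEP(n) and satisfies all of C(k, t).
```

*Figure 1. The algorithm of Theorem 1.1.*

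*Proof of Theorem 1.1.* Every inequality returned is valid, by Theorem 5.1(a). Suppose that $x^*\in\mathrm{SEP}(n)$ violates a comb in $\mathcal C(k,t)$, so that $\Phi(x^*)<1$. By Lemma 3.2, the list contains a pair in which $R$ is a tooth and $\mathcal T$ follows the comb. By Theorem 5.2, some $Z\in\mathcal Z(\mathcal T)$ fits the comb. Theorem 5.1(c) then gives $x^*\notin Q(R,\mathcal T,Z)$, so Step 6 is not reached.

Steps 1 and 2 take polynomial time. For each of the polynomially many pairs, Step 5 is executed at most $\mu^kn^{O(1)}$ times. Each execution takes polynomial time, independent of $k$ and $t$, by Theorem 5.1(b). □

*Proof of Corollary 1.1.* For (a), take $t=n$. For (b), take $k=t$. The exponential series gives $(\ln n)^t\le t!\,n$, and so $(22\,t\log n)^t\le(32\,t^2)^t\,n$. Under the hypotheses of the last assertion, $k\log(22\,t\log n)=O(\log n)$. □

### 5.1. Proof of Theorem 5.1.

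The idea is to match the edges of a tour to the edges of $\mathcal T$, and then to impose parity constraints on the matching. The parity constraints are odd cut constraints for the odd-degree vertices of the tree, of the kind used by Wolsey [24] to analyse Christofides' heuristic.

Give every link two *pieces*. If $(g,e)\in Z$, its pieces are its two arms. Otherwise its pieces are $P_g$ and $\{e\}$, counted separately even if they coincide.

For $J\subseteq\mathcal T$, let $p_J(g)\in\{0,1\}$ be the parity of $|P_g\cap J|$. Let $c_J(g,e)$ be the number of pieces of $(g,e)$ that contain an odd number of edges of $J$. Whether or not the link is in $Z$,

$$c_J(g,e)\in\{0,1,2\},\qquad c_J(g,e)\equiv p_J(g)+[e\in J]\pmod 2,\tag{8}$$

where $[e\in J]$ is $1$ if $e\in J$ and $0$ otherwise.

Introduce a variable $y_{ge}\ge0$ for each link and a variable $z_g\ge0$ for each $g\in E$, subject to

$$\sum_{g:\,e\in P_g}y_{ge}=1\qquad(e\in\mathcal T),\tag{9}$$

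$$z(\delta(R))=1,\qquad z_g=0\quad(g\notin\delta(R)),\tag{10}$$

$$\sum_{(g,e)}c_J(g,e)\,y_{ge}+\sum_{g\in E}p_J(g)\,z_g\ge1\qquad(J\subseteq\mathcal T,\ |J|\text{ odd}).\tag{11}$$

These constraints define a polytope $\widehat Q$. We let $Q=Q(R,\mathcal T,Z)$ be its image under the linear map

$$x_g=z_g+\sum_{e\in P_g}y_{ge}\qquad(g\in E).\tag{12}$$

We shall use two elementary facts. First, every $J\subseteq\mathcal T$ has the form $\mathcal T\cap\delta(U)$ for some $U\subseteq V$. Second, a path in $\mathcal T$ then contains an odd number of edges of $J$ if and only if exactly one of its ends is in $U$. In particular, $p_J$ is the incidence vector of $\delta(U)$.

*Proof of (a).* Let $C$ be a tour and choose $g_0\in C\cap\delta(R)$. Then $C\setminus\{g_0\}$ is a spanning tree. There is a bijection $\pi:C\setminus\{g_0\}\to\mathcal T$ with $\pi(g)\in P_g$ for all $g$. This is Brualdi's exchange property [4], and it follows from Hall's theorem. Indeed, for $C'\subseteq C\setminus\{g_0\}$, the forest $\bigcup_{g\in C'}P_g$ connects the ends of every edge of the forest $C'$, so it has at least $|C'|$ edges.

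Put $z_{g_0}=1$ and $y_{g\pi(g)}=1$ for $g\in C\setminus\{g_0\}$, and set all other variables to zero. Then (9) and (10) hold, and (12) gives the incidence vector of $C$.

Let $J=\mathcal T\cap\delta(U)$ have odd size. The left side of (11) is a nonnegative integer. By (8), it is congruent modulo two to

$$\sum_{g\in C}p_J(g)+|J|=|C\cap\delta(U)|+|J|.$$

A tour meets every cut in an even number of edges, so this number is odd. Hence (11) holds. □

*Proof of (b).* We first separate $\widehat Q$. Nonnegativity, (9) and (10) are checked directly. For (11), build a multigraph on $V$ as follows. For each link $(g,e)$ and each of its nonempty pieces, join the ends of the piece by an edge of capacity $y_{ge}$. Also include each $g\in E$ with capacity $z_g$.

For $J=\mathcal T\cap\delta(U)$, the left side of (11) is the capacity of the cut defined by $U$ in this multigraph. Moreover, $|J|$ is odd exactly when $U$ contains an odd number of the odd-degree vertices of $\mathcal T$. So Theorem 2.2 separates (11).

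The polytope $\widehat Q$ has $O(n^3)$ variables and coefficients in $\{0,1,2\}$, so it is well described. By Theorem 2.3, we can optimize over $\widehat Q$ in polynomial time, and hence over $Q$. Every vertex of $Q$ is the image of a vertex of $\widehat Q$, so $Q$ is well described as well. Theorem 2.3 now gives separation for $Q$. □

*Proof of (c).* Let $x$ be the image of $(y,z)\in\widehat Q$, and let $J=\mathcal T\cap\delta(H)=\{e_1,\dots,e_s\}$. Since $T_j$ induces a subtree,

$$g\in E(T_j)\quad\Longrightarrow\quad P_g\subseteq E(T_j)\ \text{ and }\ P_g\cap J\subseteq\{e_j\}.\tag{13}$$

Say that a link $(g,e)$ *leaks from* $T_j$ if $e\in E(T_j)$ but $g\notin E(T_j)$. A link leaks from at most one tooth. Put $\ell(g,e)=1$ if it leaks from some tooth, and $\ell(g,e)=0$ otherwise.

By (9), the links with $e\in E(T_j)$ have total $y$-value $|T_j|-1$. By (13), those among them that do not leak are exactly the links with $g\in E(T_j)$. Since $R$ is a tooth, $z$ vanishes on $E(T_j)$, so by (12) these links have total value $x(E(T_j))$. The links that leak from $T_j$ therefore have total value $\sigma_x(T_j)$. Summing over the teeth gives

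$$\sum_{(g,e)}\ell(g,e)\,y_{ge}=\sum_{j=1}^s\sigma_x(T_j).\tag{14}$$

We claim that every link satisfies

$$c_J(g,e)\le p_J(g)-[e\in J]+2\ell(g,e).\tag{15}$$

By (8), the two sides have the same parity. There are three cases.

*Case 1: the link leaks.* The right side is at least one and the left side is at most two. Since the parities agree, (15) holds.

*Case 2: the link does not leak, and $e=e_j$ for some $j$.* Then $g\in E(T_j)$, and (13) gives $P_g\cap J=\{e_j\}$. Thus $g\in E(A_j:B_j)$, and the link is in $Z$ by (Z1). Neither arm meets $J$, so both sides of (15) are zero.

*Case 3: the link does not leak, and $e\notin J$.* The right side is $p_J(g)$. By parity, it is enough to show that $c_J(g,e)\le1$, and for this we find a piece that misses $J$.

- If the link is not in $Z$, then $\{e\}$ is such a piece.
- If the link is in $Z$ and $e\in E(T_j)$ for some $j$, then $g\in E(T_j)$. By (13), at most one arm meets $J$.
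- If the link is in $Z$ and $e$ lies in no $E(T_j)$, then (Z2) provides such a piece.

This proves (15).

The set $J$ has odd size, so (11) applies to it. Bounding its coefficients by (15), and then using (12), (9) and (14), we obtain

$$
\begin{aligned}
1&\le\sum_{g\in E}p_J(g)\Bigl(z_g+\sum_{e\in P_g}y_{ge}\Bigr)-\sum_{e\in J}\ \sum_{g:\,e\in P_g}y_{ge}+2\sum_{(g,e)}\ell(g,e)\,y_{ge}\\
&=x(\delta(H))-s+2\sum_{j=1}^s\sigma_x(T_j)=\Phi(x).\qquad\square
\end{aligned}
$$

**Example (continued).** Take $R=T_1$, and let $y,z\ge0$ satisfy (9), (10) and (12) with $x=x^*$. The tree edges $a_ja'_j$ and $b_jb'_j$ have value one, so each fills its own equation (9). This forces the value $\frac12$ on the link $(a'_jb'_j,e_j)$.

Let $J=\{e_1,e_2,e_3\}$. If these three links are left out of $Z$, each has coefficient two in (11), and the constraint for $J$ is satisfied. If $Z$ consists of these links and all links with an empty arm, then $Z$ fits the comb. The left side of (11) is then at most $\Phi(x^*)=0$, so $x^*\notin Q$.

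### 5.2. Proof of Theorem 5.2.

Let $Z_0$ be the set of links with an empty arm. It takes care of all simple teeth at once.

**Lemma 5.1.** *If $\mathcal T$ follows a comb, then $Z_0$ satisfies (Z2), and it satisfies (Z1) for every simple tooth.*

*Proof.* An empty arm contains no crossing edge. For $g\in E(A_j:B_j)$, one arm of $(g,e_j)$ lies in $E(A_j)$ and the other in $E(B_j)$. If $T_j$ is simple, one of these two sets is empty. □

For the other teeth, we use a hierarchical decomposition of $\mathcal T$. It is a static variant of the top trees of Alstrup et al. [2].

A *boundary vertex* of $K\subseteq\mathcal T$ is a vertex incident both to an edge of $K$ and to an edge of $\mathcal T\setminus K$. A *cluster* is a nonempty set $K\subseteq\mathcal T$ that forms a subtree and has at most two boundary vertices. If it has two, its *spine* $\Pi(K)\subseteq K$ is the edge set of the path between them. Otherwise $\Pi(K)=\emptyset$.

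**Lemma 5.2.** *A cluster $K$ with $|K|\ge2$ can be partitioned in polynomial time into two, three or four clusters, each with at most $2|K|/3$ edges.*

The proof is in the appendix. Apply the lemma repeatedly, starting from the root cluster $\mathcal T$, until only single edges remain. The resulting hierarchy has $n-1$ leaves, and hence fewer than $2n$ clusters. Each edge lies in at most $\log_{3/2}n$ non-leaf clusters.

Let $\mathcal K$ be the set of non-root clusters of the hierarchy, and let $K^+$ denote the parent of $K\in\mathcal K$.

**Lemma 5.3.** *Suppose that $\mathcal T$ follows a comb and that $T_j$ is a non-simple tooth. Then there is $K\in\mathcal K$ such that*

(i) $e_j\in\Pi(K)\subseteq E(T_j)$, *and*

(ii) $K^+$ *contains $\mathcal T\cap E(A_j)$ or $\mathcal T\cap E(B_j)$.*

*Proof.* The subtrees on $A_j$ and $B_j$ both have an edge, so both ends of $e_j$ are boundary vertices of the leaf cluster $\{e_j\}$. This cluster therefore satisfies (i). Let $K$ be a largest cluster of the hierarchy that satisfies (i). It is not the root, whose spine is empty.

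Suppose that (ii) fails. Start at the end of $e_j$ in $A_j$, and walk within the subtree on $A_j$ towards an edge outside $K^+$. Since $e_j\in K^+$, the vertex at which the walk first leaves $K^+$ is a boundary vertex of $K^+$. So $K^+$ has a boundary vertex in $A_j$, and by the same argument it has one in $B_j$. The tree path between them is $\Pi(K^+)$. It lies in $E(T_j)$ and passes through $e_j$. Thus $K^+$ satisfies (i), contrary to the choice of $K$. □

For $K\in\mathcal K$ and $\mathcal A\subseteq\mathcal K$, define

$$Z_K:=\{\text{links }(g,e):\ e\in\Pi(K)\text{ and some arm of }(g,e)\text{ is contained in }K^+\},$$

$$Z(\mathcal A):=Z_0\cup\bigcup_{K\in\mathcal A}Z_K.$$

The next lemma shows that, for a given comb, it is enough to make the right decision on a few clusters.

**Lemma 5.4.** *Suppose that $\mathcal T$ follows a comb in $\mathcal C(k,t)$. There are disjoint sets $X,Y\subseteq\mathcal K$, with $|X|\le k$ and $|Y|\le7t\log n$, such that $Z(\mathcal A)$ fits the comb whenever $X\subseteq\mathcal A\subseteq\mathcal K\setminus Y$.*

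*Proof.* Form $X$ by taking one cluster from Lemma 5.3 for each non-simple tooth. Let $Y$ consist of the clusters in $\mathcal K\setminus X$ whose parent contains a crossing edge. There are at most $t\log_{3/2}n$ such parents, and each has at most four children. Hence $|Y|\le4t\log_{3/2}n\le7t\log n$. Now let $X\subseteq\mathcal A\subseteq\mathcal K\setminus Y$.

For simple teeth, (Z1) follows from Lemma 5.1. Let $T_j$ be non-simple, let $K\in X$ be its cluster, and let $g\in E(A_j:B_j)$. One arm of $(g,e_j)$ lies in $\mathcal T\cap E(A_j)$ and the other in $\mathcal T\cap E(B_j)$. By Lemma 5.3, one of them is contained in $K^+$, and $e_j\in\Pi(K)$. So $(g,e_j)\in Z_K$.

For (Z2), the links of $Z_0$ are again handled by Lemma 5.1. Consider $(g,e)\in Z_K$ with $K\in\mathcal A$. If $K\in X$, then $e\in\Pi(K)\subseteq E(T_j)$ for some $j$, and (Z2) requires nothing of this link. If $K\notin X$, then $K^+$ contains no crossing edge, because $K\notin Y$. The arm contained in $K^+$ then contains no crossing edge either. □

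It remains to find a set that contains $X$ and avoids $Y$ without knowing either of them. This is the setting of color-coding [1] and random separation [5], and a standard hashing construction is sufficient.

**Lemma 5.5.** *Given a set of $N\ge2$ elements and integers $k\ge0$ and $b\ge1$, one can list $O(N^2)(3b+3)^k$ subsets, in time polynomial in $N$, $k$ and $b$ per subset, with the following property. For all disjoint subsets $X,Y$ with $|X|\le k$ and $|Y|\le b$, some listed subset contains $X$ and is disjoint from $Y$.*

*Proof.* For $k=0$, list the empty set. Otherwise, number the elements $0,\dots,N-1$, choose a prime $p$ with $N\le p\le2N$, and put $M=kb+1$. Consider the functions

$$h(i)=((\alpha i+\beta)\bmod p)\bmod M\qquad(1\le\alpha<p,\ 0\le\beta<p).$$

Two distinct elements receive the same value under at most a $1/M$ fraction of these functions (Carter and Wegman [10]). Since $|X||Y|<M$, one of the functions satisfies $h(X)\cap h(Y)=\emptyset$.

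List $h^{-1}(I)$ for every function $h$ and every $I\subseteq\{0,\dots,M-1\}$ with $|I|\le k$. The choice $I=h(X)$ gives the required subset. There are $O(N^2)$ functions, and the number of sets $I$ is at most $(3M/k)^k\le(3b+3)^k$. □

*Completion of the proof of Theorem 5.2.* If $\mu=n$, list $Z(\mathcal A)$ for every $\mathcal A\subseteq\mathcal K$ with $|\mathcal A|\le k$. The number of these sets is at most $\sum_{i\le k}(2n)^i/i!\le8n^k$, and $\mathcal A=X$ is among them.

Otherwise, apply Lemma 5.5 to $\mathcal K$ with $b=\lfloor7t\log n\rfloor$, and list $Z(\mathcal A)$ for every subset $\mathcal A$ obtained. Since $3b+3\le22\,t\log n$, there are $O(n^2)\mu^k$ of them.

In both cases, each $Z(\mathcal A)$ is computed in polynomial time, and Lemma 5.4 shows that one of them fits the comb. □

## 6. Concluding remarks.

Polynomial-time separation of a superclass survives when any fixed number of arbitrary teeth is added to a simple comb. If it is enough to cover the class, then the number of non-simple teeth may grow like $\log n/\log\log n$, provided that the total number of teeth is polylogarithmic.

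Several questions are left open. Can all combs with $t$ teeth be covered in time $2^{O(t)}$ times a polynomial? Is covering fixed-parameter tractable in $k$ alone? Can the running time of Theorem 1.1 be attained by exact separation of a fixed class, or without the ellipsoid method?

We end by showing that covering a class yields a lower bound at least as strong as its linear programming bound.

**Proposition 6.1.** *Let $w$ be an integer cost vector, and let $L$ be the minimum of $w^{\mathsf T}x$ over the points of $\mathrm{SEP}(n)$ that satisfy $\mathcal C(k,t)$. In time $\mu^k$ times a fixed polynomial in the input size, one can compute an integer $\gamma\ge L$ such that every tour costs at least $\gamma$.*

*Proof.* For an integer $\gamma$, run the ellipsoid-based nonemptiness algorithm of [17, §6.4] on the well-described polytope $\{x\in\mathrm{STSP}(n):w^{\mathsf T}x\le\gamma\}$. Answer each separation query by testing $w^{\mathsf T}x\le\gamma$ and then calling the algorithm of Theorem 1.1. If neither step yields a violated inequality, stop and call $\gamma$ *accepted*. The query point then shows that $\gamma\ge L$.

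If this never happens, then every answer given is correct both for this polytope and for the empty set. The run must therefore end by declaring emptiness, and no tour has cost at most $\gamma$.

Let $W=n\max_g|w_g|$. Then $W$ is accepted and $-W-1$ is not. Bisection finds an accepted $\gamma$ for which $\gamma-1$ is not accepted. Since tour costs are integers, this $\gamma$ has both required properties. □

## Appendix.

*Proof of Lemma 5.2.* A *branch* of a subtree at a vertex $v$ consists of the edges of one component left by deleting $v$, together with the edge joining that component to $v$. Any nonempty union of branches at $v$ is a subtree. Each of its boundary vertices is either $v$ or a boundary vertex of the original subtree.

Let $m=|K|$, and let $v$ be a centroid of $K$, so that every component left by deleting $v$ has at most $(m+1)/2$ vertices. Each branch at $v$ then has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. If some branch has at least $m/3$ edges, select it alone. Otherwise, select branches until their total first reaches $m/3$; this total is less than $2m/3$. The selected branches and the remaining ones form two nonempty subtrees. They share only $v$, and each has at most $2m/3$ edges.

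If both are clusters, we are done. Otherwise, one of them, say $K'$, has three distinct boundary vertices $v$, $v_1$ and $v_2$, where $v_1$ and $v_2$ are those of $K$. The other subtree then has $v$ as its only boundary vertex, so it is a cluster.

Let $u$ be the vertex common to the three tree paths that join $v$, $v_1$ and $v_2$ in pairs. No branch of $K'$ at $u$ contains two vertices of $\{v,v_1,v_2\}\setminus\{u\}$. We can therefore divide these branches into at most three nonempty groups, each containing at most one such vertex. Every group has at most two boundary vertices, namely $u$ and that vertex, and so is a cluster. This gives at most four clusters in all, each with at most $2m/3$ edges. □
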